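# An almost polynomial approximation scheme for selecting Nearest Neighbor prototypes from planar data of bounded precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selecting $p$ prototypes whose Nearest Neighbor rule has least empirical misclassification cost is $\mathcal{NP}$-Hard. We consider $n$ objects in the Euclidean plane, with integer coordinates bounded by a polynomial in $n$ and with ties broken by a fixed order. For every fixed $\varepsilon>0$, we give a deterministic algorithm that runs in time $n^{O((\log\log n)^9)}$. It selects at most $p$ prototypes, and classifies correctly at least $1-\varepsilon$ times as many training objects as any set of at most $p$ prototypes. The number of classes and the set of candidates are arbitrary. The result extends to general costs, and to any nonnegative gains that depend on an object and its closest prototype.

The algorithm is a dynamic program over separators that can be written with very few bits. Their existence follows from a new separator theorem for sites whose descriptions have unequal lengths.

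**Keywords:** Classification, Optimal Prototype Subset, Nearest Neighbor, Approximation Scheme, Dynamic Programming, Separators.

## 1 Introduction

A Nearest Neighbor (NN) classifier gives each new entry the label of the closest stored object. Storage and query time are saved by keeping only a few objects, called *prototypes*. Carrizosa, Martín-Barragán, Plastria and Romero Morales [9] fix their number $p$ and ask for the choice of least empirical misclassification cost. They prove this $p$-PNN problem $\mathcal{NP}$-Hard, find their Integer Programs too slow beyond small databases, and turn to a heuristic. This leaves open how quickly a provably good rule can be found.

Most of the theory concerns Hart's problem [15] of finding a smallest set of prototypes that makes no error. That problem is $\mathcal{NP}$-Hard in the plane [19] and hard to approximate in general metrics [14]. In the plane, a solution of size $p$ can be found in time $n^{O(\sqrt p)}$ [7] with Voronoi separators, see also [17]. Exact algorithms for networks of bounded treewidth are given in [12]. We know of no published approximation scheme for the $p$-PNN problem.

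Separators have given approximation schemes for many weighted packing and covering problems, see e.g. [1, 8, 18]. These run in time $n^{\operatorname{polylog} n}$, for a common reason. The recursion has logarithmic depth, so each separator needs at least about $\log n$ corners to keep the total loss small, and each corner takes $\log n$ bits to specify. For unweighted independent sets of rectangles, Chuzhoy and Ene [10] reduced the exponent to a power of $\log\log n$ by placing the corners on a hierarchy of coarse grids.

In this paper we reach an exponent of that kind for prototype selection, on planar data with $O(\log n)$-bit coordinates. Coarse grids do not suffice here, since a tiny displacement of a prototype may change the class of many objects. We use auxiliary points that are specified finely only in the directions that matter, and that share most of their descriptions. Some of them are much more expensive to describe than others, and our separator theorem is designed for this situation.

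Several ingredients are borrowed: power diagrams [4], shifted dyadic squares [3], random nets [16] and the logarithmic method of [5]. The separator theorem is related to that of Gazit and Miller [13]. Its proof combines a minimal cycle, as in [2], with a length-area argument in the spirit of [6].

Section 2 states the result. Section 3 gives the dynamic program, and Section 4 proves that states with short descriptions suffice. Section 5 lists open questions. Two proofs are deferred to the Appendix.

## 2 The model

### 2.1 Classification rules

The training set $I$ and the set $R$ of candidates consist of labelled points with integer coordinates in $[0,U]^2$. They may coincide, but need not. For a non-empty $S\subseteq R$, let $S(i)$ be the member of $S$ closest to $i$ in the Euclidean distance. Ties are broken by a fixed order of $R$. Object $i$ receives the class $c(S(i))$.

### 2.2 Performance measure

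Given penalties $0\le r(c'|c)\le r_{\max}$, the empirical cost of $S$ is $\pi(S)=\sum_{i\in I}r(c(S(i))|c(i))$. More generally, given rational *gains* $g(i,s)\ge0$, put

$$G(S)=\sum_{i\in I}g(i,S(i)),\qquad G^*=\max\{G(S):1\le |S|\le p\}.$$

In [9], exactly $p$ prototypes are taken, every class must be represented, and ties are counted in the worst case. Here $p$ is an upper bound, and a class may have no prototype. In the absence of ties, our benchmark is therefore at least as good as the optimum of [9].

### 2.3 Complexity

**Theorem 1** *Let $0<\varepsilon<1$ and $N=|I|+|R|+U+\lceil1/\varepsilon\rceil$. In the model above, a set $S\subseteq R$ with $|S|\le p$ and $G(S)\ge(1-\varepsilon)G^*$ can be found deterministically in time*

$$N^{O\left(\varepsilon^{-1}(\log\log N+\log(1/\varepsilon))^9\right)},$$

*multiplied by a polynomial in the encoding length of the gains.*

Taking $g(i,s)=r_{\max}-r(c(s)|c(i))$ gives the following.

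**Corollary 2** *Let $n=|I|+|R|$, let $U\le n^{O(1)}$, and fix $\varepsilon>0$. In time $n^{O((\log\log n)^9)}$ one can select at most $p$ prototypes whose cost exceeds the least possible by at most $\varepsilon r_{\max}|I|$. For binary costs, the number of correctly classified objects is at least $1-\varepsilon$ times the largest possible.*

We fix parameters for the proof. Logarithms are binary. Let $K\ge4$ be the least integer satisfying

$$K\ge c_2DL^4/\varepsilon,\qquad\text{where } L=\log K,\quad D=\lceil c_1L\log N\rceil .$$

Here $c_1$ is a large constant, and the constant $c_2$ is chosen last, large with respect to all others. Then $L=O(\log\log N+\log(1/\varepsilon))$. Let $\theta$ be the power of two in $(K^{-2}/2,K^{-2}]$, and put $\tau=\theta^{10}/|R|$.

## 3 A Dynamic Programming formulation

### 3.1 Sites

A *site* $z=(y_z,\omega_z)$ has a location in the plane and a real *surcharge*. Its dissimilarity to a point $v$ is

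$$f_z(v)=|v-y_z|^2+\omega_z .$$

This is affine in the lifted point $(y_z,|y_z|^2+\omega_z)\in\mathbb R^3$. Convex combinations and affine functions of sites always refer to lifted points. A *test* with *center* $v$ is a function $h(z)=f_z(v)-a$, where $a\in\mathbb R$.

For a finite set $Z$ of sites, put $F_Z=\min_{z\in Z}f_z$. The convex cells $\{v:f_z(v)=F_Z(v)\}$ form the power diagram of $Z$. If no test vanishes on four sites, its dual is a triangulation, the projection of the lower hull of the lifted points [4].

We identify the $j$-th candidate $s$ with the site $(s,j\tau)$. At every object, the values $f_s(i)$ then rank the candidates correctly, with gaps of at least $\tau$. A *real* site is a named candidate whose surcharge has been increased by at most $\tau/4$. All other sites are *auxiliary*.

We extend $G$ to sets of sites. Each object goes to a site of least dissimilarity, with ties broken in a fixed order, and earns nothing if that site is auxiliary. Deleting the auxiliary sites cannot decrease $G$.

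Fix three auxiliary *corners*, with surcharge $0$ and integer coordinates $O(N)$, whose triangle $\Delta$ contains the $10N$-neighborhood of $[0,U]^2$.

### 3.2 States

A *drawing* consists of a finite set $Z$ of sites, including the corners, and a set of *walls*. Every site other than a corner is a wall, and so are some segments between sites. The walls project to a plane straight-line graph which, apart from the corners, lies in the interior of $\Delta$. Each wall $e$ carries a test $h_e$ that vanishes on $e$ and is nonnegative on $Z$.

A *state* $\sigma$ is a drawing together with an open face $\Omega\subset\Delta$ whose boundary contains all the walls. The *initial state* has no walls. A site $z$ is *admissible* for $\sigma$ if $y_z\in\Omega$ and $h_e(z)>0$ for every wall $e$. An object $i$ is *open* in $\sigma$ if $f_z(i)\le F_Z(i)$ for some admissible site $z$.

A *refinement* of $\sigma$ is a drawing obtained by adding admissible sites and walls inside $\Omega$. Each of its faces $\Omega_l\subseteq\Omega$, together with the corners and the walls on its boundary, is a state $\sigma_l$, called a *child*. We write $Z^+$ for the sites of the refinement and $Z_l$ for those of $\sigma_l$.

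**Lemma 3**

*(a) Every wall test of the refinement is positive on every site admissible for a child. In particular, such a site is admissible for $\sigma$.*

*(b) Let $i$ be open in $\sigma_l$. If $u\in Z^+\setminus Z_l$, or if $u$ is admissible for another child, then $f_u(i)>F_{Z_l}(i)$. Hence $i$ is open in $\sigma$ and in no other child.*

**Proof.** Let $s$ be admissible for $\sigma_l$. Let $u$ be located in the interior of $\Delta$ and outside the closure of $\Omega_l$, with $h_e(u)\ge0$ for all walls $e$ of $\sigma_l$. The segment from $s$ to $u$ contains a site $z\ne u$ located on a wall $e$ of $\sigma_l$. Let $z_e$ be the point of $e$ with the same location. Since $h_e(z)>0=h_e(z_e)$, the surcharge of $z$ exceeds that of $z_e$.

For (a), let $u$ be the midpoint of a wall $e'$ not in $\sigma_l$. Then $h_{e'}(z)>h_{e'}(z_e)\ge0=h_{e'}(u)$, so $h_{e'}(s)>0$.

For (b), take $s$ with $f_s(i)\le F_{Z_l}(i)$. By (a), the first paragraph applies to $u$. Since $f_z(i)>f_{z_e}(i)\ge F_{Z_l}(i)$, we obtain $f_u(i)>F_{Z_l}(i)$. Thus $F_{Z_l}(i)=F_{Z^+}(i)$ in every child in which $i$ is open, and the last assertion follows. □

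Consequently, if each $A_l$ is a set of sites admissible for $\sigma_l$, then

$$G\Big(Z^+\cup\bigcup_lA_l\Big)-G(Z^+)=\sum_l\big[G(Z_l\cup A_l)-G(Z_l)\big].\tag{1}$$

### 3.3 The recursion

A *plan* is a tree of states, rooted at the initial state, in which the successors of each internal state are the children of one refinement. Its gain is the value of $G$ on the set of all its sites.

Suppose a list of refinements is given. Put $\Phi_0=0$ and

$$\Phi_{t+1}(\sigma,k)=\max\Big\{0,\ \max\Big[G(Z^+)-G(Z)+\sum_l\Phi_t(\sigma_l,k_l)\Big]\Big\}.$$

The inner maximum is over the listed refinements of $\sigma$, and over integers $k_l\ge0$ whose sum, plus the number of real sites added, is at most $k$. For each refinement this is a knapsack recursion.

By (1), we obtain a best plan of given depth that uses only listed refinements and at most $p$ real sites. The time is polynomial in the sizes of the list and the input and in the depth. The real sites of this plan give a set of prototypes with at least the same gain. If there are none, any single candidate will do.

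**Proposition 4** *There is a plan of depth $O(\log N)$, with at most $p$ real sites and gain at least $(1-\varepsilon)G^*$, in which every refinement is produced by a fixed polynomial-time decoder from a string of $O(KL^4)$ bits.*

Theorem 1 follows. We decode all strings of that length, keep those that give legal refinements, and run the recursion. The time bound holds because $KL^4=O(\varepsilon^{-1}L^9\log N)$.

## 4 Plans with short descriptions

### 4.1 Aims

We now prove Proposition 4. The construction uses an optimal solution and is not part of the algorithm.

Let $S^*$ be optimal, put $s_i=S^*(i)$, and give $x\in S^*$ the *weight* $w(x)=\sum_{i:s_i=x}g(i,x)$. We may assume $G^*>0$. We shall *discard* some prototypes and declare some objects *lost*. Every prototype that is not discarded will become a real site of the plan.

First discard the prototypes of weight below $\varepsilon G^*/(4N)$. The others have distinct locations.

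Next shift the system of dyadic squares by $(a,a)$, where $a$ is a random multiple of $\theta^3$ in $[0,2^{\lceil\log N\rceil})$. Discard $x$ if, for some dyadic $\ell\in[\theta/8,N]$, it is within $\theta\ell$ of a line of the grid of side $\ell$. This has probability $O(\theta D)$. We fix a shift that discards weight $O(\theta D)G^*$.

Each state of the plan will have a set $X$ of remaining prototypes and a $1$-Lipschitz *scale* $\varrho:\mathbb R^2\to[1/2,N]$. Initially $\varrho=N$, and the scale never increases along a branch. We maintain the following invariant.

> **(I)** Every $x\in X$ is admissible. For every $z\in Z$, we have $|x-y_z|\ge\varrho(x)/3$ and $\omega_z\ge-|x-y_z|^2/4$.

In particular $f_x(x)<F_Z(x)$. A state with $X=\emptyset$ is not refined. Sections 4.3 to 4.6 describe one *step*, applied to a state with $W=w(X)>0$. Everything created in a step is inherited by the descendants. Each step will halve $W$, so the depth is $O(\log N)$, which is less than $K$.

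### 4.2 A separator theorem

All sites used below, apart from the corners, lie within distance $N$ of $[0,U]^2$ and have $|\omega|\le N^2$. Fix a point on each of the three rays of the power diagram of the corners, at distance $N^{O(1)}$. We take them so far out that their triangle $\Delta^*$ contains in its interior every point where such a site is at least as close as all the corners.

Let $V$ be a finite set of these sites, including the corners, such that no test vanishes on four of them. Let $P\subseteq V$ contain the corners. Its members are *portals*. Each $z\in V$ has a *price* $\beta(z)\in\{1,2,4,\dots\}$, and each non-portal has a *mass* $m(z)\ge0$.

The *nodes* are the vertices of the power diagram of $P$ and the vertices of $\Delta^*$. A site $z$ is *involved* at a node $v$ if $f_z(v)\le F_P(v)$. A *tile* is the convex hull of at most three nodes, together with an *owner*, a site involved at all of them. A site is involved in a tile if it is involved at one of these nodes.

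Since differences $f_z-f_{z'}$ are affine, the following holds throughout a tile with owner $o$:

$$f_z\ge f_o\ \text{ if } z\in P,\qquad f_z>f_o\ \text{ if } z \text{ is not involved in the tile.}\tag{2}$$

The *cost* of a family of tiles is the sum of three terms:

- the price of the owner of each tile;
- the price of each involved portal, counted once;
- the mass of each involved non-portal, counted once.

**Proposition 5** *Suppose that, at every node, the involved non-portals satisfy $\sum m(z)/\beta(z)\le1$. Let $M$ be an upper bound on every $\beta(z)^2$ and on*

$$\sum_{z\in P}\beta(z)^2+\sum_{z\notin P}m(z)\beta(z).$$

*For every finitely supported probability measure on $\Delta^*$, there is a family of tiles of cost $O(\sqrt M\log M)$ such that each component of the complement of their union has measure at most $1/2$.*

**Proof.** See the Appendix. □

### 4.3 Scales and registered tests

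Put $\eta=K^{-25}$. A prototype $x\in X$ is *heavy* if $w(x)>\eta W$, and *light* otherwise. A heavy prototype stays heavy in later steps.

Let $\varrho'(y)$ be the supremum of the radii of the open discs centered at $y$ in which $X$ has weight at most $\eta W$. Replace $\varrho$ by $\min\{\varrho,\max\{1/2,\varrho'\}\}$. The *zone* of a point $y$ is the set of light prototypes $x$ with $|x-y|\le\varrho(x)/3$. Its members are within $\varrho(y)/2$ of $y$, so every zone has weight at most $\eta W$.

The *leaves* are the maximal dyadic squares $Q$ whose side $\ell$ is at most $\theta\inf_Q\varrho$. They refine the leaves of earlier steps, and $\theta\varrho/4\le\ell\le\theta\varrho$ on $Q$.

Only $K^{O(1)}$ leaves meet $X$. Indeed, either $\varrho(x)=N$, or the disc of radius $2\varrho(x)$ around $x$ held more than a fraction $\eta$ of the weight in some step so far. For each step and each dyadic range of $\varrho$, such prototypes are covered by $O(1/\eta)$ discs of radius $O(\varrho)$.

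For a test $h$ with center $v$, write $h^y=h/(2|y-v|)$. This has gradient of length one at $y$. When $h^x(x)$ is small, it is roughly the distance from $x$ to the circle $h=0$. We put $h^x(x)=\infty$ if $x$ is located at $v$.

Identify the plane with $\mathbb C$. For tests $h,h'$ with centers $v,v'$ and constants $a,a'$, consider the polynomial

$$q(y)=(\bar v'-\bar v)(y-v)(y-v')-a(y-v')+a'(y-v).$$

The *special points* of the pair are $v$, $v'$ and, unless $q\equiv0$, the roots of $q$. We allow $h=h'$. The next lemma says that two circles are almost parallel away from their special points.

**Lemma 6** *Let $y$ be at distance at least $\rho/4$ from the special points of $h,h'$, and let $|h^y((y,0))|\le\rho/24$. Choose $\epsilon_0=\pm1$ so that the gradients of $h^y$ and $\epsilon_0h'^y$ at $y$ have nonnegative inner product. Put $d=h^y-\epsilon_0h'^y$ and $d_0=d((y,0))$. If $|y_z-y|\le\lambda\le\rho$ and $|\omega_z|\le\lambda^2$, then $|d(z)-d_0|=O(\lambda/\rho)|d_0|$.*

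**Proof.** See the Appendix. □

We keep a list of *registered* tests. First register the tests of all walls of the state that are not yet in the list. For a light $x$ in a leaf of side $\ell$, put

$$\delta(x)=\min\Big\{\theta^2\ell,\ \min_{h\text{ registered}}h^x(x)\Big\}.$$

Call an object *current* if it is open and not lost. Its test is

$$h_i(z)=f_z(i)-f_{s_i}(i)+\tau/4 .$$

A current object will be declared lost when the refinement adds an auxiliary site $z$ with $h_i(z)\le\tau/2$. An open object was open in all ancestors. Hence the test of a current object is positive on $Z$, as well as on $S^*$.

As long as some current $i$ satisfies $h_i^x(x)\le\delta(x)/2$ for light prototypes of total weight above $K^{-8}W$, register $h_i$. Since $h_i^x(x)\ge\tau/(16N)$, each $\delta(x)$ is halved $O(D)$ times. There are thus $O(DK^8)$ rounds. Each step will add $O(KL^2)$ walls, so at most $K^{11}$ tests are registered along a branch.

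Finally, discard the zones of all special points of pairs of registered tests. Their total weight is at most $K^{-2}W$. We shall check in Section 4.6 that the remaining light prototypes have $\delta(x)\ge2^{-D}$.

### 4.4 Records and boxes

A *record* is a piece of information of $O(L)$ bits, which may refer to other records.

A dyadic square of side at most $N$ receives a *square record* in the first step in which it contains a leaf with a light prototype. It is specified from its parent square, or directly if it has the largest size.

Let $Q$ be a leaf with side $\ell$ and center $y_Q$. Its *column* is the set of sites located within $\ell$ of $Q$ and having $|\omega|\le\ell^2$. An affine function is $O(\delta)$ on the column if and only if its coefficients are $O(\delta)$ in the coordinates

$$(y_z-y_Q)/\ell,\qquad f_z(y_Q)/\ell^2 .\tag{3}$$

Consider in turn all triples $(h,Q,\delta)$ in which

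- $h$ was registered in this step;
- the leaf $Q$ contains a light $x$ with $h^x(x)\le\ell$;
- the *level* $\delta$ is a power of two in $[2^{-D},\theta\ell]$.

Suppose an existing *arc record* $(h',Q',\delta)$, with $Q'\supseteq Q$, satisfies

$$|h^{y_Q}-\gamma h'|\le\delta\quad\text{on the column of }Q,\ \text{ for some }\gamma\in\mathbb R.\tag{4}$$

Then one such record *represents* the triple. Otherwise the triple becomes a new arc record and represents itself. The *parent* of a record $(h,Q,\delta)$ with $\delta<\theta\ell$ is the record representing $(h,Q,2\delta)$. There are $K^{O(1)}$ records along a branch.

An arc record encodes an affine function $\tilde h$ such that $|\tilde h-\alpha h^{y_Q}|\le\delta$ on the column, for some $\alpha$ with $1/2\le|\alpha|\le2$. If there is no parent, take $\alpha=1$ and round the coefficients in (3), which takes $O(L)$ bits. Otherwise, by (4), the function of the parent already has error $O(\delta)$, and a dyadic correction of $O(1)$ bits suffices. Each passage from parent to child changes $|\alpha|$ by a factor $1+O(\theta)$. There are $O(D)$ levels, so $|\alpha|$ stays in the required range.

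Now let $x$ be light, in a leaf of side $\ell$. Put $\lambda=\theta^3\ell$, and let $\bar\delta$ be the power of two in $[\delta(x),2\delta(x))$. The *records of $x$* include the square records of its leaf and of the squares containing it.

If $\delta(x)=\theta^2\ell$, there are no others, and we let $\tilde h$ be a Cartesian coordinate. Otherwise let $h$ attain $\delta(x)$, and let $Q$ be the leaf that contained $x$ when $h$ was registered. We add the record representing $(h,Q,\bar\delta)$, whose function we call $\tilde h$, and all its ancestors. By (4) and a geometric sum, each arc record $(h',Q',\delta')$ of $x$ satisfies

$$x\in Q',\qquad 0\le h'^x(x)\le4\delta'.\tag{5}$$

Let $y$ be a point of $\lambda\mathbb Z^2$ closest to $x$. Let $\xi$ be the Cartesian coordinate along which the gradient of $\tilde h$ at $y$ is smaller in absolute value. Use the affine coordinates

$$\xi(z)/\lambda,\qquad f_z(y)/\lambda^2,\qquad \tilde h(z)/(\theta\bar\delta).$$

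The *box* of $x$ is the cube of half-width $2$ around an integer point closest to $x$. By (5), it is specified by $O(L)$ bits, given the records. In particular there are $K^{O(1)}$ distinct boxes.

The *sites of $x$* are the eight vertices of its box, regarded as auxiliary sites. The only site of a heavy prototype is the prototype itself. All these are called *new* sites.

One at a time, we increase the surcharges of the new sites so that no test vanishes on four sites among them and $Z$. Each has $K^{O(1)}$ forbidden values. It therefore suffices to add an $O(L)$-bit multiple of $2^{-cD}$, for a large constant $c$. A heavy prototype is identified from now on with its modified site, which remains real. All sites have rational coordinates of $O(D)$ bits.

**Lemma 7** *Let $x$ be light.*

*(a) Its sites satisfy $|y_z-x|=O(\lambda)$ and $|\omega_z|=O(\lambda^2)$. The interior of their convex hull contains every $(y',\omega_x)$ with $|y'-x|\le\theta\delta(x)/4$.*

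*(b) Let $h$ be a test with $h^x(x)\ge\delta(x)/2$. Suppose $x$ is in no zone of a special point of $h$ paired with itself or with a registered test. Then $h(x)/2\le h(z)\le2h(x)$ for all sites $z$ of $x$.*

**Proof.** We have $\tilde h(z)=\text{const}+\langle b,y_z-y\rangle+kf_z(y)$, with $1/3\le|b|\le3$ and $k=O(1/\ell)$. Together with $\theta\delta(x)\le\lambda$, this gives (a).

For (b), it suffices to show that $h^x$ varies by $O(\theta)(\delta(x)+h^x(x))$ on the box. If $\delta(x)=\theta^2\ell$, the variation is $O(\lambda)=O(\theta\delta(x))$.

Otherwise let $h_0$ be the test encoded by $\tilde h$. The encoding error is at most $\bar\delta$ on a column of side at least $\ell$, so it varies by $O(\bar\delta\lambda/\ell)$ on the box. Hence $h_0^x$ varies by $O(\theta\delta(x))$. By Lemma 6 and (5), one of $h_0^x\pm h^x$ varies by $O(\lambda/\varrho(x))(\delta(x)+h^x(x))$. □

In particular, every registered test is positive on every new site.

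Say that a light $x$ *threatens* a current object $i$ if $h_i(z)\le\tau/2$ for a site $z$ of $x$. If $x\ne s_i$, then $h_i(x)\ge5\tau/4$. By Lemma 7(b), a threatening $x$ must therefore equal $s_i$, or have $h_i^x(x)<\delta(x)/2$, or lie in one of $O(K^{11})$ zones. So each current object is threatened by weight at most $2K^{-8}W$.

Let $\Gamma$ be the total gain $\sum g(i,s_i)$ of the current objects. Discard every prototype that threatens objects of total gain above $K^{-4}\Gamma$. By double counting, this discards weight at most $2K^{-4}W$. From here on, only the sites of the remaining prototypes count as new. If none remain, the state is not refined.

### 4.5 Tokens

To control which children still need a record, we attach halfspaces to it, called its *tokens*. They are defined when the record is created.

Let $(h,Q,\delta)$ be an arc record, and put $a=\theta^2\ell$. For every $y\in a\mathbb Z^2$ within distance $a$ of a light prototype in $Q$, the record has the token

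$$\{z:\ h^y(z)/\delta+f_z(y)/a^2<12\}.\tag{6}$$

A square record has the same tokens without the term in $h$, for every leaf $Q$ inside the square. Each token is the set where some test is negative, and so it has a center. There are $K^{O(1)}$ tokens along a branch.

**Lemma 8**

*(a) A token contains no site that belonged to $Z$ when it was created.*

*(b) Every record of a light $x$ has a token containing $x$ and all its present sites.*

*(c) Every new site lies in $O(D)$ existing tokens. Moreover, over all the steps in which $x$ is light, only $O(D)$ distinct tokens contain a site of $x$ at the time that site is new.*

**Proof.** For (a), let $z\in Z$. Then $h(z)\ge0$, and (I) gives $f_z(y)>12a^2$. Part (b) follows from (5) and Lemma 7, taking $y$ closest to $x$.

For (c), suppose (6) contains a site $z$ of $x$. Since $h(z)>0$, we have $f_z(y)<12a^2$. The scale is Lipschitz and never increases. So, if $x$ is light, its parameter $\lambda$ is $O(\theta a+\theta^4|x-y|)$. For light and heavy $x$ alike, it follows that $f_z(y)\ge|x-y|^2/2-a^2$. Therefore $|x-y|=O(a)$, and only $O(1)$ tokens of each record can occur.

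Prototypes are more than $\theta\ell=a/\theta$ away from the boundary of $Q$, so $x\in Q$. This leaves $O(D)$ square records. For an arc record we also obtain $h^y(z)\le13\delta$, and hence $0\le h^x(x)=O(\delta)$ by Lemma 7(b).

Take two such arc records of the same level $\delta$, say $(h,Q,\delta)$ and an earlier $(h',Q',\delta)$. Then $Q\subseteq Q'$. Suppose their gradients at $x$ lie in the same quadrant and $|h^x(x)-h'^x(x)|\le\delta/4$. The square $Q$ contained a light prototype outside the zones of their special points. So Lemma 6 applies at $x$, with $\rho$ of order $\ell/\theta$, and yields (4). This contradicts the creation of the later record. There are thus $O(1)$ records at each of the $O(D)$ levels. □

### 4.6 The refinement

Group the steps into *phases* $1,2,\dots$ of $\lceil c_3L\rceil$ consecutive depths, for a large constant $c_3$. Let $2^\nu$ be the largest power of two dividing $b$. The *batch* $B_b$ consists of the records created in phases $b-2^\nu+1,\dots,b$. It is empty for $b\le0$. Each record belongs to $O(L)$ batches, and the records of phases $1,\dots,b$ are covered by $O(L)$ batches of index at most $b$.

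Suppose the present step is in phase $b$. The tokens of $B_{b-2}$ are *active*. The existing tokens of $B_{b-4},\dots,B_b$ are *charged*. The sites of $Z$ added before phase $b$, other than the corners, are *senior*. Let $n_0$ be their number.

We shall verify two facts by induction.

> **(J)** The tiles chosen in each step cost at most $KL^2$. At the end of a phase, a state with $X\neq\emptyset$ has at most $16L^4$ non-corner sites from earlier phases.

Define prices as follows, rounding up to powers of two.

- A new site has price $1$ plus the number of charged tokens containing it. We add $D$ if it is real.
- A site of $Z$ has price $1$ plus the number of active tokens containing it. We add $K/\sqrt{n_0}$ if it is senior.

Every site lies in $O(D)$ active tokens, by Lemma 8(a) and (c). For sites added in phases $b-1$ and $b$, these tokens were included in the prices paid at that time, which total $O(KL^3)$. There are $O(L^4)$ older sites. Hence

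$$\sum_{z\in Z}\beta(z)^2=O(K^2+KL^3D+L^4D^2)=O(K^2).$$

For a new site $z$, let $w(z)$ be the total weight of the prototypes having $z$ as a site. Put

$$\mu=K^{-2}\sum_{z\text{ new}}w(z)\beta(z),\qquad m(z)=w(z)/\mu.\tag{7}$$

Let $V$ consist of $Z$ and the new sites. Let $P$ contain $Z$, and each new site independently with probability $\min\{1,cLm(z)/\beta(z)\}$, for a large constant $c$.

Halfspaces cut out $K^{O(1)}$ subsets of $V$. With probability above $3/4$, each such subset whose new sites have $\sum m/\beta>1$ contains a portal. The expectation of $\sum_{z\in P}\beta(z)^2$ is $O(LK^2)$. We may therefore fix $P$ so that Proposition 5 applies with $M=O(LK^2)$.

Apply it to each of the following measures, normalized, unless it is zero:

1. the weights $w(x)$, placed at the locations of $X$;
2. a unit for each senior site $z$, placed at the center of the test of the wall $z$;
3. a unit for each active token containing a member of $X$, placed at its center.

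All these points lie in $\Delta^*$, since at each of them some other site is at least as close as the corners. The three families together cost $O(KL^{3/2})\le KL^2$. Let $Y$ be the union of their tiles. Call the owners and the involved portals *paid*, and let $Z'$ consist of $Z$ and the paid sites. By (2), the cell of an unpaid site in the power diagram of $Z'$ avoids $Y$.

All wall tests are positive on the new sites. The old walls are thus vertices and edges of the triangulation dual to this diagram. Consider the other vertices and edges of the triangulation that lie in $\Omega$. We make each of them a wall if its dual cell or edge meets $Y$. As the center $v$ of its test, choose a vertex of the intersection of that cell or edge with a tile. The test is $z\mapsto f_z(v)-F_{Z'}(v)$.

This defines a refinement. It adds $O(KL^2)$ walls, by planarity, and each new test is determined by $O(1)$ paid sites and the vertices of $\Delta^*$.

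Remove from $X$ the heavy prototypes that have become walls. Discard every prototype that has an involved non-portal among its sites. These have weight at most $\mu KL^2$. Discard also the zones of the new paid sites, of weight at most $K^{-2}W$. The other prototypes *survive*. The objects lost in this step have total gain at most $KL^2\cdot K^{-4}\Gamma\le K^{-2}\Gamma$.

**Lemma 9** *Every survivor lies in a child and satisfies (I) there. In a child with survivors:*

*(a) their weight is at most $W/2$;*

*(b) there are at most $n_0/2+L^2\sqrt{n_0}$ senior sites;*

*(c) the number of active tokens containing a survivor is at most $KL^2$ plus half the number that contained a member of $X$.*

**Proof.** Let $x$ survive, and let $z\ne x$ be a new paid site. If $x$ is light, it is outside the zone of $z$, so $\varrho(y_z)\le4|x-y_z|$. If $x$ is heavy, then $\varrho(x)=1/2$, and every other prototype is at distance at least $1$. In both cases Lemma 7(a) gives the inequalities in (I). In particular, at its own location $x$ is strictly closer than every other site of $Z'$.

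Let $C_x=\{v:f_x(v)\le F_{Z'}(v)\}$, a convex set containing the location of $x$. We claim that it avoids $Y$. If $x$ is light, each of its sites satisfies $f_z\ge f_o$ on every tile, by (2). Since $x$ is interior to their hull, $f_x>f_o$ there. If $x$ is heavy, either it is not involved, or it is a paid portal that did not become a wall. The claim follows.

Hence all new wall tests are positive at $x$. The lifted point of $x$ is strictly below the lower hull of $Z'$, or is a vertex of it that is not a wall. So $x$ is located on no wall, and it is admissible for a child $\sigma_l$. For the same reason, $C_x$ contains the diagram vertex dual to some triangle of $\Omega_l$.

The triangles of $\Omega_l$ are connected across edges that are not walls, and the duals of these edges avoid $Y$. Their dual vertices therefore lie in one component $E$ of $\mathbb R^2\setminus Y$. Every survivor in this child is located in $E$, which proves (a).

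The cell of an unpaid senior site of $\sigma_l$ avoids $Y$ and contains one of these dual vertices. It also contains the center of the site's own wall test, which thus lies in $E$. At most $KL^2/(K/\sqrt{n_0})$ senior sites are paid. This proves (b).

At most $KL^2$ active tokens contain a paid site. Take any other active token that contains a survivor $x$ of this child, and move along the segment from the location of $x$ to the center $v$ of the token. A site of $Z'$ that is at least as close as $x$ somewhere on the segment is so at $v$. It therefore belongs to the token and is unpaid. The segment is thus covered by $C_x$ and by cells of unpaid sites, and it avoids $Y$. So $v\in E$, which proves (c). □

By (b), the number of senior sites shrinks by a factor $3/4$ in each step while it exceeds $16L^4$. This completes the induction for (J). In the same way, (c) gives the following.

> **(K)** After phase $b+2$, at most $4KL^2$ tokens of $B_b$ contain a member of $X$.

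It remains to check the lower bound on $\delta(x)$. A new wall test $h$ is nonnegative on the sites of a light survivor $x$, by (2). In the next step, $x$ is discarded if it is light and within $\varrho(x)/3$ of the center of a registered test. Otherwise, move a distance $\theta\delta(x)/4$ from $x$ towards the center of $h$, or up to the center if it is nearer. Lemma 7(a) then gives $h^x(x)\ge\min\{\theta\delta(x)/8,\,1/12\}$. By induction, at depth $t$,

$$\delta(x)\ge(\theta/8)^t\,\tau/(16N)\ge2^{-D},$$

provided $c_1$ is large.

### 4.7 Loss and length

**Proof of Proposition 4.** By Lemma 9(a), all sets $X$ are empty at depth $O(\log N)$. Every prototype has then been discarded or added as a real site, and none is added twice. The plan thus has at most $p$ real sites.

Suppose that $i$ is not lost and $s_i$ is not discarded. An auxiliary site added where $i$ was open is farther from $i$ than the real site of $s_i$, and so is every corner. A site added where $i$ was not open is farther than some site already present. Hence $i$ goes to $s_i$. The plan therefore falls short of $G^*$ by at most the discarded weight plus the gain of the lost objects.

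States at the same depth have disjoint sets $X$ and, by Lemma 3, disjoint sets of open objects. Apart from Section 4.1 and the terms $\mu KL^2$, each depth loses $O(K^{-2})G^*$.

Let $\beta_t(x)$ be the largest price of a site of $x$ at depth $t$. By (7), the terms $\mu KL^2$ add up to at most

$$\frac{8L^2}{K}\sum_xw(x)\sum_t\beta_t(x).$$

A token is charged during $O(L^2)$ steps. By Lemma 8(c), the steps in which $x$ is light contribute $O(DL^2)$ to the inner sum. Since $W$ is halved in each step, $x$ is heavy during $O(L)$ steps, each contributing $O(D)$. The total loss is thus at most

$$\big(\varepsilon/4+O(\theta D+1/K+DL^4/K)\big)G^*\le\varepsilon G^* .$$

Now consider a refinement made in phase $b$. Its description begins with the shift of the dyadic squares, and lists the following items.

*Old sites and walls.* By (J), the state has $O(L^4)$ walls from phases before $b-1$. Also, $O(L^4)$ sites from phases before $b-2$ were present when phase $b-1$ began. We write all of these explicitly, with $O(D)$ bits each.

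*Recent sites.* We list all new paid sites of the steps of phases $b-2$, $b-1$ and $b$ on the branch. Their prices add up to $O(KL^3)$. A real site takes $O(D)$ bits, which is of the order of its price. An auxiliary site takes $O(L)$ bits, given the records of one prototype to which it belongs.

*Records.* We list the records just needed. By Lemma 8(b), each of them that was created in phase $b-4$ or later was counted in the price of a listed site. There are $O(KL^3)$ of these. The others lie in $O(L)$ batches of index at most $b-5$. Each has a token containing a prototype that was in $X$ when phase $b-2$ began. By (K), there are again $O(KL^3)$. Each record takes $O(L)$ bits, including its references.

*Recent walls.* There are $O(KL^3)$ walls from phases $b-1$ and $b$. Each is determined by $O(1)$ listed sites and fixed points, and takes $O(L)$ bits.

Finally we mark the walls that belong to the state, and name its face $\Omega$. The total length is $O(KL^4)$. Decoding uses only rational arithmetic on the listed data, and takes polynomial time. □

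## 5 Conclusion and further research

For planar Euclidean data with polynomially bounded coordinates, a near-optimal rule with at most $p$ prototypes can be computed in almost polynomial time. Since the gains are arbitrary, Theorem 1 also applies to opening at most $p$ facilities in the plane when each customer uses the closest one and yields a nonnegative profit depending on that facility.

The scheme is not polynomial, and its constants are far too large for practical use. Whether the factors $\log\log n$ can be removed from the exponent remains open. So does the case of arbitrary rational coordinates, because the number of scales enters Lemma 8. Finally, the proof discards prototypes, and a scheme returning exactly $p$ of them would need a further argument.

## Appendix

The proof of Proposition 5 needs some notation and a lemma.

Triangulate $\Delta^*$ so that every tile is a subcomplex and every atom of the measure is a vertex. Let $\mathcal G$ be the resulting plane graph. The cells of $P$, restricted to $\Delta^*$, can be divided into tiles. So every face of $\mathcal G$ lies in a tile owned by a portal.

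Call $\beta(z)^2$ the *area* of a portal, and $m(z)\beta(z)$ the area of a non-portal. A *$j$-tile* is a tile whose owner is a portal or has price at most $2^j$. The *$j$-cost* of a family of $j$-tiles is its cost without the terms for sites of price above $2^j$.

For a path in $\mathcal G$, let $\kappa_j$ be the least $j$-cost of a family of $j$-tiles covering it. This is monotone and subadditive, and $\kappa_{-1}=0$. At each node, at most three portals are involved, and the involved non-portals of price at most $2^j$ have mass at most $2^j$. So a single $j$-tile has $j$-cost at most $13\cdot2^j$.

A *board* is a subgraph $H$ of $\mathcal G$ with four sets of vertices $A_1,B_1,A_2,B_2$, its *sides*, such that:

1. every vertex of $H$ incident with an edge outside $H$ lies in a side;
2. every vertex set meeting all $A_1$–$B_1$ paths of $H$ intersects every vertex set meeting all $A_2$–$B_2$ paths of $H$.

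Condition 2 implies that both kinds of path exist. Put $\rho_j=120(j+1)2^j$. A board is *$j$-thick* if all these paths have $\kappa_j\ge\rho_j$. A site is *$j$-near* $H$ if it has price at most $2^j$ and is involved in a $j$-tile meeting $H$.

**Lemma 10** *For $j\ge0$, the sites that are $j$-near a $j$-thick board have total area at least $4^j$.*

**Proof.** Consider the $j$-near sites of price exactly $2^j$. If one is a portal, or if their total mass is at least $2^j$, we are done. Otherwise every path in $H$ satisfies $\kappa_j\le\kappa_{j-1}+2^j$. For $j=0$ this contradicts thickness. For $j\ge1$ we use induction.

Put $\gamma=13\cdot2^{j-1}$. For $k=1,2$, let $d_k(v)$ be the least $\kappa_{j-1}$ of a path in $H$ from $A_k$ to $v$. Then

$$d_k\le\gamma\ \text{ on }A_k,\qquad d_k\ge\rho_j-2^j\ge2\rho_{j-1}+17\gamma\ \text{ on }B_k.$$

Along a path in $H$, the value $d_k$ changes by at most the $\kappa_{j-1}$ of that path. In particular, it changes by at most $\gamma$ along an edge. Consider the intervals

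$$[5\gamma,\ \rho_{j-1}+7\gamma],\qquad[\rho_{j-1}+11\gamma,\ 2\rho_{j-1}+13\gamma].$$

Restricting each of $d_1,d_2$ to one interval gives four induced subgraphs of $H$. In each, take as the $k$-th pair of sides the vertices where $d_k$ is within $\gamma$ of the lower or the upper end of its interval.

These subgraphs avoid the sides of $H$, so they satisfy condition 1.

For condition 2, first restrict $d_1$ only, intersecting $A_2$ and $B_2$ with the resulting strip. Every $A_1$–$B_1$ path crosses the strip. So a separator of its first pair of sides is also a separator in $H$. A separator of its second pair becomes one in $H$ when all vertices outside the strip are added. The two must therefore meet. Now restrict $d_2$ in the same way.

The four subgraphs are thus boards, and they are $(j-1)$-thick by construction.

Suppose a site $z$ were $(j-1)$-near two of them. Join a node of each of the two tiles concerned, at which $z$ is involved, by a tile with owner $z$. This gives a path between the two boards with $\kappa_{j-1}\le3\gamma$. Such a path cannot reach a side of $H$, since that requires some $d_k$ to change by at least $4\gamma$. So it stays in $H$. But the two intervals are also $4\gamma$ apart, a contradiction.

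The four boards therefore have disjoint sets of $(j-1)$-near sites, all of which are $j$-near $H$. Their total area is at least $4\cdot4^{j-1}$. □

**Proof of Proposition 5.** Let $j$ be least with $4^j>M$. Then $j$-cost equals cost, and by Lemma 10 there is no $j$-thick board. Call a path *short* if $\kappa_j\le\rho_j$. Every edge is short, and $\rho_j=O(\sqrt M\log M)$. It suffices to find $O(1)$ short paths whose removal leaves no component of measure above $1/2$.

The boundary of $\Delta^*$ consists of three short paths. We may assume that its interior has measure above $1/2$. Among the cycles made of at most $16$ short paths whose interior has measure above $1/2$, take one, $O$, enclosing the fewest faces.

Divide $O$ into four consecutive sides, each made of at most four short paths. By the Hex theorem for a triangulated disc (see [11]), a vertex set that meets all paths between two opposite sides contains a path between the other two. So the closed disc is a board. It is not $j$-thick, and hence it contains a short simple path $\Pi$ between opposite sides.

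If removing $O\cup\Pi$ leaves no component of measure above $1/2$, we are done. Otherwise that component lies inside $O$. It is bounded by a subpath of $\Pi$ and a subpath of one of the two arcs into which the ends of $\Pi$ divide $O$. Each arc lies within three sides, so this boundary $O'$ consists of at most $13$ short paths.

Take a face of $\mathcal G$ inside $O'$ that shares an edge with it, and add a tile covering this face. Every remaining part of the interior of $O'$ is enclosed by a cycle made of at most $16$ short paths, with fewer faces than $O$. By minimality, it has measure at most $1/2$. The tiles covering $O$, $\Pi$ and this face form the required family. □

**Proof of Lemma 6.** Put $y$ at the origin, and use a complex coordinate $\zeta$. Write

$$h^y=u+\operatorname{Re}(\bar n\zeta)+k(|\zeta|^2+\omega),\qquad \epsilon_0h'^y=u'+\operatorname{Re}(\bar n'\zeta)+k'(|\zeta|^2+\omega).$$

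Here $|n|=|n'|=1$, $|k|\le2/\rho$ and $d_0=u-u'$. At surcharge zero, $q$ equals $h\,\partial h'/\partial\bar\zeta-h'\,\partial h/\partial\bar\zeta$. Up to a nonzero factor, it is therefore $q_0+q_1\zeta+q_2\zeta^2$, where

$$q_0=un'-u'n,\qquad \operatorname{Im}q_1=\operatorname{Im}(\bar nn'),\qquad q_2=\bar nk'-\bar n'k .$$

The polynomial vanishes identically or has no root of modulus below $\rho/4$. Hence $|q_1|\le8|q_0|/\rho$ and $|q_2|\le16|q_0|/\rho^2$. By the choice of sign,

$$|n-n'|\le\sqrt2\,|\operatorname{Im}(\bar nn')|\le12|q_0|/\rho .$$

Now $|q_0|\le|d_0|+|u|\,|n-n'|$ and $|u|\le\rho/24$, so $|q_0|\le2|d_0|$. It follows that

$$|n-n'|=O(|d_0|/\rho),\qquad |k-k'|\le|q_2|+|k|\,|n-n'|=O(|d_0|/\rho^2).$$

Substituting these bounds into $d-d_0$ gives the result. □
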